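\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\nc}{{\rm NC}}
\newcommand{\fnc}{{\rm FNC}}
\newcommand{\ionc}{\mbox{\rm io-NC}}
\newcommand{\opt}{{\rm OPT}}

\begin{document}

\title{On the Parallelizability of Optimal Thiele Committees for Single-Peaked Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chamberlin-Courant and Proportional Approval Voting (PAV) are \np-hard Thiele rules that become polynomial-time computable when the votes are single-peaked. For Chamberlin-Courant this case is known to be parallelizable. We show that for PAV it is \p-complete, even with unweighted votes and a unique optimal committee. The cause is arithmetic: polynomially many interval votes can evaluate a circuit in the low-order digits of a harmonic score. On inputs of size $N$, relative error $2^{-N^\epsilon}$ is still \p-hard to achieve, whereas relative error $2^{-\mathrm{polylog}\,N}$ can be achieved in parallel using the recent \nc\ algorithm for bipartite matching.

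We also classify other Thiele rules with nonincreasing, logspace-computable rational gains on single-peaked votes. If the gains eventually agree with a rational function, the rule is parallelizable when that function is constant and \p-complete otherwise. If votes carry binary weights, the parallelizable rules are exactly those with eventually constant gains, unless every problem in \p\ has an \nc\ algorithm that is correct on infinitely many input lengths.
\end{abstract}

\section{Introduction and Related Work}

In an approval-based committee election, each voter names the candidates she finds acceptable and $k$ candidates must be chosen (see Lackner and Skowron~\cite{LS}). A Thiele rule credits a voter with a gain of $\alpha_j$ for her $j$th approved winner and maximizes the total gain. The best-known examples are Approval Voting (AV), Chamberlin-Courant (CC), and Proportional Approval Voting (PAV), whose gains are $1,1/2,1/3,\ldots$.

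Both CC and PAV are \np-hard~\cite{PRZ,AGG}. Both can be computed in polynomial time when the votes are single-peaked, i.e., are intervals in some ordering of the candidates. For CC this follows by dynamic programming~\cite{BSU}. For PAV, and for every Thiele rule with nonincreasing gains, Peters~\cite{Pet} gave a totally unimodular linear program. This algorithm was recently extended to single-crossing votes~\cite{MS,ALSV} and to domains containing both restrictions~\cite{ALSV}.

Fitzsimmons, Hassan, and Hemaspaandra~\cite{FHH} asked which polynomial-time committee problems can be parallelized. They proved that seven rules that proceed in rounds, including sequential PAV and the Method of Equal Shares, are \p-hard, and that tie-breaking is not to blame. On the positive side, they showed that an optimal CC committee for single-peaked or single-crossing votes can be found in parallel. Every hard rule in their work is thus defined by a sequential process, and every easy one by an optimization problem. This raises a question: \emph{is single-peaked CC parallelizable because of the axis, or because of CC?} In particular, can an optimal PAV committee be found in parallel on the same domain?

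There is good reason to expect that it can. The problem is a minimum cut problem (Lemma~\ref{lem:cut}). The \p-hardness of maximum flow~\cite{GSS} uses exponentially large capacities, while small capacities can be handled in parallel~\cite{KUW,CGGRT}, and an unweighted election contains no large numbers. Nevertheless, the answer is no unless $\p=\nc$. Our contributions are as follows.

\smallskip
\noindent
\textbf{Inherently sequential Thiele rules.}
Our main result is proved in Section~\ref{sec:hard}.

\begin{theorem}\label{thm:pav}
Computing an optimal PAV committee for single-peaked votes is \p-complete, even when the votes are unweighted and the optimal committee is unique.
\end{theorem}

The method applies well beyond PAV. Throughout, gains are nonnegative, nonincreasing, rational, and computable in logarithmic space (Definition~\ref{def:thiele}).

\begin{theorem}\label{thm:class}
Fix a Thiele rule, and consider computing an optimal committee for single-peaked votes.
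\begin{enumerate}
\item[(a)] If the gains are eventually constant, the problem is parallelizable, even when votes have binary weights.
\item[(b)] For unweighted votes, the problem is \p-complete if there is a nonconstant rational function $R$ with $\alpha_j=R(j)$ for all large $j$. It is also \p-complete if $\alpha_j=\theta^{j-1}$ for a rational $\theta\in(0,1)$.
\item[(c)] Suppose that votes have binary weights and the gains are not eventually constant. Then the problem is not parallelizable unless $\p\subseteq\ionc$. It is \p-complete if there is an integer $c$ with $\alpha_j>\alpha_{j^c}$ for all large $j$.
\end{enumerate}
\end{theorem}

Here $\p\subseteq\ionc$ means that every language in \p\ agrees with some language in \nc\ on infinitely many input lengths. Weighted votes occur in proof-of-stake elections~\cite{BBC}, the application that motivates~\cite{FHH}. Part~(a) is proved in Section~\ref{sec:constant}, and parts~(b) and~(c) in the appendix.

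\smallskip
\noindent
\textbf{Parallelizability at lower precision.}
In Section~\ref{sec:approx} we show that the hardness lies entirely in very small differences of score.

\begin{theorem}\label{thm:precision}
Let $N$ be the size of a single-peaked election and \opt\ its optimal score.
\begin{enumerate}
\item[(a)] For every Thiele rule and constant $c$, finding a committee of score at least $(1-2^{-\log^c N})\opt$ is parallelizable, even when votes have binary weights.
\item[(b)] For PAV and every constant $\epsilon>0$, finding a committee of score at least $(1-2^{-N^\epsilon})\opt$ is \p-hard, even for unweighted votes.
\end{enumerate}
\end{theorem}

Small differences between PAV scores have been used before to study local search. Kraiczy and Elkind~\cite{KE} built quasi-polynomially small differences, using dummy winners to shift voters' utilities, and obtained a superpolynomial lower bound on the number of swaps. A recent preprint~\cite{Droop} proves that finding a locally optimal PAV committee is PLS-complete for unweighted ballots, by encoding a weighted cut problem in slots of the committee. So we claim no novelty for the idea that unweighted PAV votes can imitate large weights. Those results concern local optima and unrestricted votes. Our task is to control the global optimum using only intervals, in a domain where that optimum is polynomial-time computable. Our positive results adapt standard dynamic programming and cut constructions, which we credit where they are used.

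\section{Preliminaries}

\subsection{Thiele Rules and Single-Peaked Votes}

An election has a set $C$ of $m$ candidates, a list $V$ of $n$ votes, each a subset of $C$, and a committee size $k$ with $1\le k\le m$. A committee is a $k$-element subset of $C$. In a \emph{weighted} election each vote $v$ has a positive integer weight $\omega_v$, written in binary. In an \emph{unweighted} election all weights are 1, so repeated votes must be listed separately.

\begin{definition}[Thiele rule]\label{def:thiele}
A Thiele rule is given by a fixed sequence of rational gains $1=\alpha_1\ge\alpha_2\ge\cdots\ge0$. We write $\alpha_j=p_j/q_j$ in lowest terms and assume that $p_j$ and $q_j$ are computable in logarithmic space from $j$ in unary. Let $w(u)=\alpha_1+\cdots+\alpha_u$. The score of a committee $W$ is $\sum_{v\in V}\omega_v\,w(|W\cap v|)$, and $W$ is optimal if its score is maximum.
\end{definition}

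AV has $\alpha_j=1$, CC has $\alpha_j=0$ for $j\ge2$, and PAV has $\alpha_j=1/j$. We write
\[
\delta_d=\alpha_d-\alpha_{d+1}
\qquad\text{and}\qquad
\Lambda(J)=\mathrm{lcm}(q_1,\ldots,q_J),
\]
and we call $d$ a \emph{bend} if $\delta_d>0$. Every score is a multiple of $1/\Lambda(k)$. For a condition $X$, the expression $[X]$ is 1 if $X$ holds and 0 otherwise.

The votes are \emph{single-peaked} (or candidate interval) if each is an interval in one common ordering of $C$, called the axis. An axis can be found in logarithmic space whenever one exists~\cite{FHH,KKLV}, so we assume that it is given.

\begin{example}
Take the axis $a\ b\ c$ and $k=2$, with four votes $\{a,b\}$, one vote $\{b,c\}$, and one vote $\{c\}$. The committees $\{a,b\}$, $\{b,c\}$, and $\{a,c\}$ have PAV scores $7$, $13/2$, and $6$. Their CC scores are $5$, $6$, and $6$.
\end{example}

\subsection{Computational Complexity}

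We call a problem \emph{parallelizable} if a solution can be computed in \fnc, that is, deterministically in polylogarithmic time with polynomially many processors. A \p-hard problem is not parallelizable unless $\p=\nc$ (see~\cite{GHR}).

When we say that computing an optimal committee is \p-complete, we mean two things. First, an optimal committee can be found in polynomial time. For single-peaked votes this holds by~\cite{Pet}, or by Lemma~\ref{lem:cut} below, and we will not repeat it in each proof. Second, every language in \p\ has a logspace reduction that outputs an election with \emph{exactly one} optimal committee, together with a candidate who belongs to that committee if and only if the input is in the language. Hardness in this sense holds under every way of breaking ties.

The following known result is used for Theorem~\ref{thm:precision}(a) and its corollaries, and nowhere else.

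\begin{fact}\label{fact:flow}
An integral maximum flow in a network with unary integer capacities can be computed in \fnc.
\end{fact}

Karp, Upfal, and Wigderson~\cite{KUW} reduce this problem to finding a maximum bipartite matching, and give a randomized parallel algorithm. Chatterjee, Ghosh, Gurjar, Raj, and Thierauf~\cite{CGGRT} recently placed bipartite matching in \nc\ (see also~\cite{KS}).\footnote{The decision version suffices. It gives the maximum weight of a bipartite matching with unary weights~\cite{KLST}, and search reduces to this weighted problem~\cite{GG,AV}.}

\section{Inherently Sequential Thiele Rules}\label{sec:hard}

We prove Theorem~\ref{thm:pav} in three steps. We first express circuit evaluation as maximizing a linear function of bits subject to implications. We then store the bits on an axis and enforce the implications by interval votes. The linear function has exponentially varying coefficients, which we cannot obtain by repeating votes. The last step obtains them instead as exponentially small combinations of gains.

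\subsection{The Source Problem}

\begin{problem}[Lexicographic Closure (LC)]
We are given $g\ge1$, a set $E$ of ordered pairs of distinct elements of $\{1,\ldots,g\}$, and signs $\sigma_1,\ldots,\sigma_g\in\{-1,1\}$. A vector $y\in\{0,1\}^g$ is \emph{closed} if $y_u\le y_v$ for all $(u,v)\in E$. Let $y^*$ be the closed vector maximizing $\sum_v\sigma_v2^{g-v}y_v$. Decide whether $y^*_g=1$.
\end{problem}

The comparison of two vectors is settled by the first coordinate in which they differ. So $y^*$ is unique. It remains the unique maximizer if the numbers $2^{g-v}$ are replaced by any positive numbers $\gamma_v$ with $\gamma_v\ge2\gamma_{v+1}$. The next proof uses decreasing powers of two in the manner of Goldschlager, Shaw, and Staples~\cite{GSS}.

\begin{lemma}\label{lem:lc}
LC is \p-hard under logspace reductions.
\end{lemma}
\begin{proof}
We reduce from the monotone circuit value problem~\cite{Gol}, with gates $1,\ldots,g$ in topological order and output gate $g$. Regard a true input as an AND gate without inputs, and a false input as an OR gate without inputs. For an AND gate $v$, set $\sigma_v=1$ and require $y_v\le y_u$ for each input $u$ of $v$. For an OR gate $v$, set $\sigma_v=-1$ and require $y_u\le y_v$ for each input $u$ of $v$.

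The vector $x$ of gate values is closed. Let $y\ne x$ be closed, and let $v$ be the first coordinate in which they differ. They agree on the inputs of $v$. So $y_v\le x_v$ if $v$ is an AND gate, and $y_v\ge x_v$ if $v$ is an OR gate. In both cases $\sigma_v(x_v-y_v)=1$, so $x$ has the larger value. Hence $y^*=x$.
\end{proof}

\subsection{Storing Bits on the Axis}

\begin{lemma}\label{lem:axis}
Fix a Thiele rule that has a bend. Suppose we are given $h$ and $J$ in unary, a set $E$ of ordered pairs of distinct elements of $\{1,\ldots,h\}$, a positive integer $\mu$, and integers $\lambda_{s,j}$ for $1\le s\le h$ and $1\le j\le J$. For $y\in\{0,1\}^h$ define
\[
f(y)=\sum_{s=1}^h\beta_sy_s-\mu\sum_{(s,t)\in E}\delta_{|s-t|}\,[y_s>y_t],
\qquad\text{where }\beta_s=\sum_{j=1}^J\lambda_{s,j}\alpha_j .
\]
In logarithmic space we can construct a single-peaked election with candidates $\ell_1,\ldots,\ell_h$ (among others) and a committee $W_y$ for each $y$, such that:
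\begin{enumerate}
\item[(i)] $\ell_s\in W_y$ if and only if $y_s=1$;
\item[(ii)] the score of $W_y$ is $f(y)$ plus a number independent of $y$;
\item[(iii)] every committee not of the form $W_y$ has score at most $\opt-1$.
\end{enumerate}
The election is unweighted if $\mu$ and the $\lambda_{s,j}$ are given in unary, and weighted if they are given in binary.
\end{lemma}
\begin{proof}
Let $a$ be the smallest bend and let $F=\max(a,h,J)$. The axis is divided into consecutive \emph{slots} numbered $1-F,\ldots,h+F$. For $1\le s\le h$, slot $s$ consists of $\ell_s$ followed by a second candidate $r_s$. Each other slot consists of one \emph{padding} candidate. Set $k=h+2F$, the number of slots. The committee $W_y$ contains all padding candidates, and from slot $s$ it contains $\ell_s$ if $y_s=1$ and $r_s$ if $y_s=0$. This gives~(i). We add four groups of votes. In the weighted case, a number of copies is recorded as a weight.

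\emph{Linear terms.} For $1\le s\le h$ and $1\le j\le F$, the vote $L(s,j)$ approves $\ell_s$ and the $j-1$ slots immediately before slot $s$. The vote $R(s,j)$ approves $r_s$ and the $j-1$ slots immediately after slot $s$. Both are intervals. Their contributions to the score of $W_y$ are, respectively,
\begin{equation}\label{eq:onesided}
w(j-1)+\alpha_jy_s
\qquad\text{and}\qquad
w(j)-\alpha_jy_s .
\end{equation}
Add $\lambda_{s,j}$ copies of $L(s,j)$ if $\lambda_{s,j}>0$, and $|\lambda_{s,j}|$ copies of $R(s,j)$ otherwise. Up to a constant, these votes contribute $\sum_s\beta_sy_s$.

\emph{Implications.} For $s<t$, let $B(s,t)$ approve the interval from $r_s$ to $\ell_t$, and let $d=t-s$. This vote approves $d+y_t-y_s$ members of $W_y$. Checking the three values of $y_t-y_s$ gives
\begin{align}
w(d+y_t-y_s)&=w(d)+\alpha_{d+1}(y_t-y_s)-\delta_d\,[y_s>y_t],\label{eq:forward}\\
w(d+y_t-y_s)&=w(d)+\alpha_{d}(y_t-y_s)-\delta_d\,[y_t>y_s].\label{eq:backward}
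\end{align}
If $(s,t)\in E$, add $\mu$ copies each of $B(s,t)$, $L(s,d+1)$, and $R(t,d+1)$. If $(t,s)\in E$, add $\mu$ copies each of $B(s,t)$, $L(s,d)$, and $R(t,d)$. These votes exist because $d+1\le h\le F$. By~\eqref{eq:onesided}, the $L$ and $R$ votes cancel the linear term of~\eqref{eq:forward} or~\eqref{eq:backward} exactly. What remains is a constant and the required penalty.

\emph{Windows.} Let $T$ be the total weight of the votes so far. A window is the union of $a$ consecutive slots. For each window, add $(Tk+1)\lceil1/\delta_a\rceil$ votes approving exactly that window.

\emph{Padding.} Let $T'$ be the total weight of the first three groups. For each padding candidate, add $T'+1$ votes approving only that candidate.

The last two groups give the same score to every $W_y$, so~(ii) holds. For~(iii), let $W$ be any other committee. Suppose first that $W$ omits a padding candidate. Since $k>2F$, it contains a candidate that is not padding. Exchanging the two gains $T'+1$ from the last group and loses at most $T'$ from the others, as required.

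Now suppose that $W$ contains all padding candidates, and hence $h$ candidates from slots $1,\ldots,h$. Each of these slots lies in exactly $a$ windows. So the average number of members of $W$ in a window is the same as for $W_y$, namely $a$. If every window contained exactly $a$ members, then comparing adjacent windows would show that slots $i$ and $i+a$ always contain equally many. The first $a$ slots are padding, so every slot would contain one member, contrary to the choice of $W$. Thus some window contains fewer than $a$ members. Since the gains are nonincreasing,
\[
w(u)\le w(a)+\alpha_{a+1}(u-a)-\delta_a\,[u<a]\qquad\text{for all integers }u\ge0.
\]
When we sum this over the windows, the linear terms cancel. So the window votes give $W$ at least $Tk+1$ less than they give any $W_y$. The first two groups give $W$ at most $Tk$ more, and the last group gives it the same. This proves~(iii).

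All multiplicities are obtained by sums and a constant number of products, so the construction runs in logarithmic space. For unary input they are polynomially bounded, and the copies can be listed.
\end{proof}

\begin{example}
For PAV, the implication $y_1\le y_3$ uses the votes $B(1,3)$, $L(1,3)$, and $R(3,3)$. They contribute $1+\frac{11}{6}+\frac{11}{6}=\frac{28}{6}$ when $(y_1,y_3)=(1,0)$. In each of the other three cases they contribute $\frac{29}{6}$. The value of $y_2$ has no effect, although $B(1,3)$ passes over slot 2.
\end{example}

\subsection{Proportional Approval Voting}

Lemma~\ref{lem:axis} allows coefficients $\lambda_{s,j}$ of either sign, so $\beta_s$ can be far smaller than any of the gains involved. For example, eleven PAV votes produce the coefficient
\[
\frac23+\frac14+\frac45+\frac27-2=\frac1{420}.
\]
This is a partial fraction decomposition. We need such decompositions to be small and computable in logarithmic space.

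\begin{lemma}\label{lem:crt}
Fix a Thiele rule whose denominators $q_j$ are bounded by a polynomial in $j$. Given $J$ and $e\ge0$ in unary with $2^e\le\Lambda(J)/4$, we can compute in logarithmic space integers $\lambda_1,\ldots,\lambda_J$, of absolute value polynomial in $J$, such that $\sum_j\lambda_j\alpha_j=2^e/\Lambda(J)$.
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda(J)$ and $Q=\max_{j\le J}q_j$. Factor $\Lambda$ into powers of distinct primes, and let $\Pi$ be the set of factors. Each $x\in\Pi$ divides some $q_j$ with $j\le J$; let $j(x)$ be the least such index. In particular, $x\le Q$ and $|\Pi|\le Q$. Both $p_{j(x)}$ and $\Lambda/x$ are coprime to $x$, so there is a $c_x\in\{0,\ldots,x-1\}$ with
\[
c_x\,p_{j(x)}\,(\Lambda/x)\equiv2^e\pmod x .
\]
Consider the following integer combination of gains:
\[
S=\sum_{x\in\Pi}c_x\,\frac{q_{j(x)}}{x}\,\alpha_{j(x)}=\sum_{x\in\Pi}\frac{c_x\,p_{j(x)}}{x}.
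\]
The integer $\Lambda S$ is congruent to $2^e$ modulo each $x\in\Pi$, and hence modulo $\Lambda$. So $z=S-2^e/\Lambda$ is an integer, and $0\le z\le Q^2$. Since $\alpha_1=1$, the combination $S-z\alpha_1$ has the required value. Its coefficients have absolute value at most $Q^2$.

The computation never stores $\Lambda$. A power $\pi^i$ of a prime $\pi$ is in $\Pi$ exactly when $\pi^i$ divides one of $q_1,\ldots,q_J$ and $\pi^{i+1}$ divides none. We obtain $\Lambda/x$ and $2^e$ modulo $x$ as running products, and $c_x$ by trying all values. Finally, truncating each term of $S$ to $\lceil\log_2Q\rceil+3$ binary places changes $S$ by at most $1/8$. As $0<S-z\le1/4$, the integer nearest to the truncated sum is $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pav}]
Let $(g,E,\sigma)$ be an instance of LC, and set $J=3g+4$. For PAV we have $\Lambda(J)=\mathrm{lcm}(1,\ldots,J)$, which is at least $2^J$ for $J\ge7$~\cite{Nair}. Let $\gamma_v=2^{g-v}/\Lambda(J)$. By Lemma~\ref{lem:crt}, we can write each $\beta_v=\sigma_v\gamma_v$ as a combination of $\alpha_1,\ldots,\alpha_J$ with polynomially bounded integer coefficients. Apply Lemma~\ref{lem:axis} with these coefficients, the set $E$, $h=g$, and $\mu=1$. This gives an unweighted single-peaked election in logarithmic space. Its optimal committees are the $W_y$ for which $y$ maximizes $f$.

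The linear part of $f$ varies by at most $\sum_v\gamma_v<2^{g-J}<4^{-g}$. Violating an implication between positions at distance $d<g$ costs
\[
\delta_d=\frac1{d(d+1)}>\frac1{g^2}>4^{-g}.
\]
So every maximizer of $f$ is closed. On closed vectors $f(y)=\sum_v\sigma_v\gamma_vy_v$, whose unique maximizer is $y^*$. Thus $W_{y^*}$ is the only optimal committee, and it contains $\ell_g$ if and only if $y^*_g=1$. The theorem follows from Lemma~\ref{lem:lc}.
\end{proof}

The hardness carries over to every domain that contains the single-peaked elections. These include the voter-candidate interval and linearly consistent domains, on which PAV was recently shown to be polynomial-time computable~\cite{ALSV}.

\section{Parallelizable Cases}

\subsection{Eventually Constant Gains}\label{sec:constant}

In Lemma~\ref{lem:axis}, two slots at distance $d$ interact only if $d$ is a bend. When there are finitely many bends, all interactions are local, and the problem becomes a longest path problem. The proof is a routine extension of the dynamic programs in~\cite{BSU,EL} and of the algorithm for CC in~\cite{FHH}.

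\begin{proof}[Proof of Theorem~\ref{thm:class}(a)]
Choose $d\ge1$ with $\alpha_j=\alpha_{d+1}$ for all $j>d$. Number the candidates $1,\ldots,m$ along the axis. Write a committee as $c_1<\cdots<c_k$, with $c_i=0$ for $i\le0$, and add its members in this order. If a vote $v$ contains $c_i$, then the earlier winners in $v$ are the most recent ones. So adding $c_i$ raises the score by
\[
\sum_{v\ni c_i}\omega_v\,\alpha_{1+|v\cap\{c_{i-d},\ldots,c_{i-1}\}|}.
\]
Committees therefore correspond to paths from layer 0 to layer $k$ in a layered graph with nodes $(i,c_{i-d+1},\ldots,c_i)$. The displayed quantity is the length of the arc that adds $c_i$. The graph has polynomial size because $d$ is fixed.

Multiply all lengths by $2^m\Lambda(d+1)$, and then add $2^{m-c}$ to each arc that adds candidate $c$. The additions along a path total less than $2^m$. So a longest path is an optimal committee, and the last $m$ bits of its length list the members. This length can be computed by $O(\log k+1)$ matrix products over $(\max,+)$, on integers with polynomially many bits, and hence in \fnc.
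\end{proof}

\subsection{Near-Optimal Committees}\label{sec:approx}

The loss of an interval vote is a convex function of the difference of two prefix counts. Minimizing a sum of such functions reduces to minimum cut~\cite{Ish,AHO}. We give the construction for our setting.

\begin{lemma}\label{lem:cut}
Fix a Thiele rule. Given a single-peaked election with nonempty votes of total weight $\Omega$, we can construct in \fnc\ a network whose finite cuts correspond bijectively to the committees. The cut for $W$ has capacity $\Omega\,w(k)$ minus the score of $W$. Each finite arc capacity is at most $\Omega$.
\end{lemma}
\begin{proof}
Number the candidates $1,\ldots,m$ along the axis. We describe a committee by its prefix counts $z_c=|W\cap\{1,\ldots,c\}|$. For $0\le c\le m$ and an integer $i$, the node $(c,i)$ will lie on the source side exactly when $z_c\ge i$. Accordingly, $(c,i)$ denotes the source if $i\le0$, or if $c=m$ and $i\le k$. It denotes the sink if $i>k$, or if $c=0$ and $i\ge1$.

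For $1\le c\le m$ and $0\le i\le k$, add the infinite arcs $(c-1,i)\to(c,i)$ and $(c,i+1)\to(c-1,i)$. Together they force $(c,i)$ to the source side whenever $(c,i+1)$ is there. So the finite cuts are exactly those with source side $\{(c,i):i\le z_c\}$, where $z_0=0$, $z_m=k$, and $z_{c-1}\le z_c\le z_{c-1}+1$. These sequences are the prefix counts of committees.

Let $\delta'_d=\delta_d$ for $d<k$, and let $\delta'_k=\alpha_k$. For each vote $v=\{s,\ldots,t\}$, each $1\le d\le k$, and each $1-d\le i\le k$, add an arc $(s-1,i)\to(t,i+d)$ of capacity $\omega_v\delta'_d$. It is cut exactly when $z_t-d<i\le z_{s-1}$. With $u=z_t-z_{s-1}=|W\cap v|$, the arcs of $v$ therefore contribute
\[
\omega_v\sum_{d=1}^k\delta'_d\max(d-u,0)=\omega_v\sum_{j=u+1}^k\alpha_j=\omega_v\bigl(w(k)-w(u)\bigr).
\]
Summing over the votes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
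(a) Discard the empty votes; if none remain, every committee is optimal. Some candidate is approved by weight at least $\Omega/m$, so $\opt\ge\Omega/m$. Let $\tau=\lceil\log^cN\rceil$, and let $A$ be the number of arcs in Lemma~\ref{lem:cut}. Round each finite capacity down to a multiple of $\eta=2^{-\tau}\Omega/(mA)$. Every finite cut decreases by at most $A\eta\le2^{-\tau}\opt$. So a minimum cut of the rounded network gives the required committee. In units of $\eta$, the finite capacities are integers of size at most $mA2^\tau$, and the infinite ones may be replaced by $mA^22^\tau+1$. All capacities now have $O(\tau+\log N)$ bits.

We find a maximum flow by capacity scaling~\cite{Gab}, revealing one more bit of every capacity in each phase. Twice the previous maximum flow is feasible for the new capacities. It is within $A$ of the new maximum, since the capacity of the previous minimum cut has doubled and then grown by at most $A$. We may therefore truncate all residual capacities at $A$ and complete the phase using Fact~\ref{fact:flow}. After $O(\tau+\log N)$ phases, the nodes reachable from the source in the residual network give a minimum cut. The total time is polylogarithmic.

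(b) Take the election from the proof of Theorem~\ref{thm:pav}, with $n$ votes and committee size $k$. Its scores are at most $nk$ and are multiples of $1/\Lambda(k)$, where $\Lambda(k)\le k!\le2^{k^2}$. So every committee except the unique optimal one has score at most $(1-2^{-k^2}/(nk))\opt$. Repeating all votes equally often preserves this ratio. Polynomially many repetitions make $N^\epsilon>k^2+\log_2(nk)$, where $n$ is still the original number of votes. Then only the optimal committee achieves the required score.
\end{proof}

Part~(a) is accurate enough to keep the proportionality guarantee of PAV. A committee $W$ satisfies the axiom EJR+~\cite{BP}, a strengthening of Extended Justified Representation, if for every integer $\ell\ge1$ no candidate outside $W$ has $\ell n/k$ or more supporters who each approve fewer than $\ell$ members of $W$.

\begin{corollary}
For unweighted single-peaked votes, finding a committee that satisfies EJR+ is parallelizable.
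\end{corollary}
\begin{proof}
A committee satisfies EJR+ if no exchange of one member raises its PAV score by $n/k^2$ or more~\cite{AEH,BP}. Since $\opt\le nk$, relative error $1/(2k^3)$ suffices.
\end{proof}

When the gains have a small common denominator, the algorithm is exact.

\begin{corollary}\label{cor:small}
If $\Lambda(J)\le2^{\mathrm{polylog}\,J}$, then finding some optimal committee for unweighted single-peaked votes is parallelizable.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:precision}(a) with relative error less than $1/(nk\Lambda(k))$.
\end{proof}

For example, round each PAV gain up to a power of two, so that $\alpha_j=2^{-\lfloor\log_2j\rfloor}$. No gain changes by as much as a factor of two. But now $\Lambda(J)\le J$, so the rounded rule is parallelizable on the elections for which PAV is \p-complete.

Finally, the appeal to bipartite matching in Theorem~\ref{thm:precision}(a) cannot be avoided.

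\begin{observation}
Computing the size of a maximum bipartite matching reduces in logarithmic space to finding a committee with PAV score greater than $\opt-1$ for unweighted single-peaked votes.
\end{observation}
\begin{proof}
Let the graph have sides $X$ and $Y$ and $h\ge2$ vertices. In Lemma~\ref{lem:axis}, use one bit per vertex, with $\beta_s=1$ on $X$ and $\beta_s=-1$ on $Y$. Direct the edges from $X$ to $Y$ to obtain $E$, and set $\mu=h^3$. Each violated implication costs at least $h^3/(h(h-1))\ge h+1$, and $f$ is an integer on closed vectors. So a committee of score greater than $\opt-1$ is $W_y$ for a closed maximizer $y$ of $f$. Then $f(y)=\max_{S\subseteq X}(|S|-|\Gamma(S)|)$, where $\Gamma(S)$ is the neighborhood of $S$. By the deficiency form of Hall's theorem, a maximum matching has size $|X|-f(y)$.
\end{proof}

\section{Conclusion and Future Work}

A single-peaked axis makes every Thiele rule with nonincreasing gains polynomial-time computable, but it does not make PAV parallelizable unless $\p=\nc$. Our proof uses two properties of PAV. Its gains keep decreasing, which lets distant parts of the axis interact. Their common denominator grows exponentially, which lets few votes encode many digits. Removing the first property gives Theorem~\ref{thm:class}(a), and making the common denominator quasi-polynomial gives Corollary~\ref{cor:small}.

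We leave open whether optimal PAV committees can be found in parallel for single-crossing votes, the other domain treated in~\cite{FHH}. Our classification for unweighted votes is also incomplete outside the families we have treated. For instance, it does not cover rules for which $\Lambda(J)$ grows faster than $2^{\mathrm{polylog}\,J}$ but more slowly than every $2^{J^\epsilon}$.

\appendix

\section{Other Inherently Sequential Thiele Rules}

We now prove parts~(b) and~(c) of Theorem~\ref{thm:class}. In the reductions we may assume that $g$ exceeds any fixed constant, since unused gates can be added at the start of a circuit.

\subsection{Three Bends Suffice}

For PAV every distance is a bend, so an implication can join any two slots. Other rules may have far fewer bends. The next lemma routes all implications using two small bends and one large bend.

\begin{lemma}\label{lem:three}
Fix a Thiele rule with bends $a<b$. Suppose we are given an instance $(g,E,\sigma)$ of LC, a bend $D\ge(g+1)b$ in unary, a positive integer $\mu$, and positive numbers $\gamma_1,\ldots,\gamma_g$ written as integer combinations of $\alpha_1,\ldots,\alpha_J$. Suppose that
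\[
\gamma_v\ge2\gamma_{v+1}\ \text{ for }v<g,
\qquad\text{and}\qquad
\mu\min(\delta_a,\delta_b,\delta_D)\ge2\gamma_1 .
\]
In logarithmic space we can construct a single-peaked election with a unique optimal committee, and a candidate who belongs to it if and only if $y^*_g=1$. The election is unweighted if $\mu$ and the coefficients are unary, and weighted if they are binary.
\end{lemma}
\begin{proof}
Let $h=(g+1)D$. For $1\le u,v\le g$, define the positions
\[
\rho(u,v)=uD+vb
\qquad\text{and}\qquad
\kappa(u,v)=uD+vb+a .
\]
Since $0<a<b$ and $gb+a<D$, these $2g^2$ positions are distinct and lie in $\{1,\ldots,h\}$. We build a set $E'$ of implications. Using one implication in each direction, require equal bits at the following pairs of positions:
\begin{itemize}
\item $\rho(u,v)$ and $\rho(u,v+1)$ for $v<g$, at distance $b$;
\item $\kappa(u,v)$ and $\kappa(u+1,v)$ for $u<g$, at distance $D$;
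\item $\rho(u,u)$ and $\kappa(u,u)$, at distance $a$.
\end{itemize}
These equalities say exactly that, for each $u$, the row $\rho(u,\cdot)$ and the column $\kappa(\cdot,u)$ all hold one common bit $y_u$. For each $(u,v)\in E$, add the implication $(\rho(u,v),\kappa(u,v))$. It has distance $a$ and says $y_u\le y_v$. So the assignments to these positions that satisfy $E'$ correspond bijectively to the closed vectors of the LC instance.

Apply Lemma~\ref{lem:axis} to $E'$ and $\mu$. Set $\beta_{\rho(v,v)}=\sigma_v\gamma_v$, set $\beta_s=0$ at the other row and column positions, and set $\beta_s=-1$ at all unused positions. No implication involves an unused position, so every maximizer of $f$ is zero there. The rest of the linear part varies by at most $\sum_v\gamma_v<2\gamma_1$, while a violated implication costs at least $2\gamma_1$. So the unique maximizer corresponds to $y^*$, and $\ell_{\rho(g,g)}$ is the required candidate.
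\end{proof}

\subsection{Unweighted Votes}

The following criterion is a partial converse of Corollary~\ref{cor:small}.

\begin{theorem}\label{thm:lcm}
Fix a Thiele rule whose denominators $q_j$ are bounded by a polynomial in $j$. If there is an $\epsilon>0$ with $\Lambda(J)\ge2^{J^\epsilon}$ for all large $J$, then computing an optimal committee for unweighted single-peaked votes is \p-complete.
\end{theorem}
\begin{proof}
Let $c=\lceil2/\epsilon\rceil$. For large $i$ we have $\Lambda(i^c)\ge2^{i^2}$, whereas $\Lambda(i)\le q_1\cdots q_i\le2^{O(i\log i)}$. So the gains are not constant from $i$ to $i^c$, and this range contains a bend.

Fix the two smallest bends $a<b$. Given an instance of LC, search for the least bend $D\ge(g+1)b$. It is polynomially bounded in $g$, so the search takes logarithmic space. Each of $\delta_a,\delta_b,\delta_D$ is a positive difference of fractions with polynomially bounded denominators, and so is at least $2^{-g}$ for large $g$.

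Let $J=(2g)^c$, so that $\Lambda(J)\ge2^{2g}$. Set $\gamma_v=2^{g-v}/\Lambda(J)$ and $\mu=1$. Then $2\gamma_1\le2^{-g}$. Lemma~\ref{lem:crt} expresses the $\gamma_v$ with polynomially bounded coefficients, and Lemma~\ref{lem:three} completes the reduction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(b)]
Suppose that $\alpha_j=R(j)$ for all large $j$, with $R$ nonconstant. Since these values are rational, $R$ is a quotient of integer polynomials, and the $q_j$ are polynomially bounded. By Theorem~\ref{thm:lcm}, it suffices to show that $\Lambda(J)$ grows exponentially.

As the gains are bounded, $R$ is not a polynomial, and the degree of its numerator is at most the degree $t$ of its denominator. So there is a constant $K$ such that $R$ is analytic, with $|R|\le K$, outside some disk in the complex plane. For large $r$ and real $x\ge4r$, Cauchy's estimate on the circle of radius $2r$ about $x$ gives
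\[
|R^{(r)}(x)|\le K\,r!/(2r)^r\le K2^{-r}.
\]
Consider the $r$th finite difference
\[
G(x)=\sum_{i=0}^r(-1)^{r-i}\binom ri R(x+i).
\]
For $x\ge4r$ it equals $R^{(r)}(\xi)$ for some $\xi\in[x,x+r]$, so $|G(x)|\le K2^{-r}$. The function $G$ is not identically zero, since otherwise $R$ would agree with a polynomial at all large integers and hence be one. Over a common denominator, the numerator of $G$ has degree at most $(r+1)t$. So $G(j)\ne0$ for some integer $j$ with $4r\le j\le4r+(r+1)t$. This value is an integer combination of $\alpha_j,\ldots,\alpha_{j+r}$, and thus a nonzero multiple of $1/\Lambda(j+r)$. As $\Lambda$ is nondecreasing,
\[
\Lambda\bigl(5r+(r+1)t\bigr)\ge2^r/K
\]
for all large $r$, and hence $\Lambda(J)\ge2^{\sqrt J}$ for all large $J$.

Now suppose that $\alpha_j=\theta^{j-1}$. Every $d$ is a bend, with $\delta_d=\theta^{d-1}(1-\theta)$. Fix an integer $c$ with $\theta^c\le(1-\theta)/2$. Take $a=1$, $b=2$, $D=2(g+1)$, $\mu=1$, and $\gamma_v=\alpha_{D+cv}$. Then $\gamma_v\ge2\gamma_{v+1}$ and $2\gamma_1\le\delta_D=\min(\delta_a,\delta_b,\delta_D)$, so Lemma~\ref{lem:three} applies.
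\end{proof}

In particular, hardness holds for the Sainte-Lagu\"e gains $1/(2j-1)$ and for the gains $1/j^r$, for every positive integer $r$.

\subsection{Weighted Votes}

\begin{proof}[Proof of Theorem~\ref{thm:class}(c)]
The rule has infinitely many bends; fix the two smallest, $a<b$. Suppose we have an instance of LC and a bend $D\ge(g+1)b$. Set
\[
\gamma_v=2^{g-v}\alpha_1
\qquad\text{and}\qquad
\mu=2^g\,q_a\,q_{a+1}\,q_b\,q_{b+1}\,q_D\,q_{D+1}.
\]
Every bend $d$ has $\delta_d\ge1/(q_dq_{d+1})$, so Lemma~\ref{lem:three} applies. It gives a weighted election in space logarithmic in $g+D$. It remains to find a polynomially bounded $D$.

If $\alpha_j>\alpha_{j^c}$ for all large $j$, there is a bend between $(g+1)b$ and $((g+1)b)^c$. We can search for it in logarithmic space, and so the problem is \p-complete.

In general, suppose that the weighted problem is parallelizable, and let $X$ be a language in \p. By Lemma~\ref{lem:lc}, there is a positive integer $c$ such that inputs of length $i\ge2$ reduce to instances of LC with $g\le i^c$. The finite intervals
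\[
I_i=\bigl\{D:(i^c+1)b\le D<((i+1)^c+1)b\bigr\}
\]
cover all large integers, so infinitely many of them contain a bend. On an input of length $i$, search $I_i$ for a bend, and reject if there is none. Otherwise, construct the election, compute its optimal committee, and accept if the designated candidate belongs to it. This is an \nc\ algorithm that decides $X$ correctly on infinitely many input lengths. Hence $\p\subseteq\ionc$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHO} R.~Ahuja, D.~Hochbaum, and J.~Orlin. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. \emph{Algorithmica}, 39, 2004.

\bibitem{AV} N.~Anari and V.~Vazirani. Matching is as easy as the decision problem, in the NC model. In \emph{ITCS}, 2020.

\bibitem{ALSV} D.~Avramidis, A.~Lassota, U.~Schmidt-Kraepelin, and A.~Vetta. Computing Thiele rules on interval elections and their generalizations. arXiv:2605.03067, 2026.

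\bibitem{AEH} H.~Aziz, E.~Elkind, S.~Huang, M.~Lackner, L.~S\'anchez-Fern\'andez, and P.~Skowron. On the complexity of extended and proportional justified representation. In \emph{AAAI}, 2018.

\bibitem{AGG} H.~Aziz, S.~Gaspers, J.~Gudmundsson, S.~Mackenzie, N.~Mattei, and T.~Walsh. Computational aspects of multi-winner approval voting. In \emph{AAMAS}, 2015.

\bibitem{BSU} N.~Betzler, A.~Slinko, and J.~Uhlmann. On the computation of fully proportional representation. \emph{Journal of Artificial Intelligence Research}, 47, 2013.

\bibitem{BBC} N.~Boehmer, M.~Brill, A.~Cevallos, J.~Gehrlein, L.~S\'anchez-Fern\'andez, and U.~Schmidt-Kraepelin. Approval-based committee voting in practice: A case study of (over-)representation in the Polkadot blockchain. In \emph{AAAI}, 2024.

\bibitem{BP} M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for multiwinner voting. In \emph{EC}, 2023.

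\bibitem{CGGRT} A.~Chatterjee, S.~Ghosh, R.~Gurjar, R.~Raj, and T.~Thierauf. Bipartite matching is in NC. Preprint, 2026.

\bibitem{EL} E.~Elkind and M.~Lackner. Structure in dichotomous preferences. In \emph{IJCAI}, 2015.

\bibitem{FHH} Z.~Fitzsimmons, Z.~R. Hassan, and E.~Hemaspaandra. On the parallelizability of approval-based committee rules. arXiv:2501.15006, 2025.

\bibitem{Gab} H.~Gabow. Scaling algorithms for network problems. \emph{Journal of Computer and System Sciences}, 31, 1985.

\bibitem{Gol} L.~Goldschlager. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News}, 9(2), 1977.

\bibitem{GSS} L.~Goldschlager, R.~Shaw, and J.~Staples. The maximum flow problem is log space complete for P. \emph{Theoretical Computer Science}, 21, 1982.

\bibitem{GG} S.~Goldwasser and O.~Grossman. Bipartite perfect matching in pseudo-deterministic NC. In \emph{ICALP}, 2017.

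\bibitem{GHR} R.~Greenlaw, H.~J. Hoover, and W.~Ruzzo. \emph{Limits to Parallel Computation: P-Completeness Theory}. Oxford University Press, 1995.

\bibitem{Ish} H.~Ishikawa. Exact optimization for Markov random fields with convex priors. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 25, 2003.

\bibitem{KLST} M.-Y. Kao, T.-W. Lam, W.-K. Sung, and H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. \emph{SIAM Journal on Computing}, 31, 2001.

\bibitem{KUW} R.~Karp, E.~Upfal, and A.~Wigderson. Constructing a perfect matching is in random NC. \emph{Combinatorica}, 6, 1986.

\bibitem{KKLV} J.~K\"obler, S.~Kuhnert, B.~Laubner, and O.~Verbitsky. Interval graphs: Canonical representations in logspace. \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem{KS} S.~Kopparty and S.~Saraf. On the CGGRT criterion for detecting bipartite perfect matchings in NC. arXiv:2607.15554, 2026.

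\bibitem{KE} S.~Kraiczy and E.~Elkind. A lower bound for local search proportional approval voting. In \emph{ESA}, 2024.

\bibitem{LS} M.~Lackner and P.~Skowron. \emph{Multi-Winner Voting with Approval Preferences}. Springer, 2023.

\bibitem{MS} P.~Manurangsi and K.~Sornat. Polynomial-time algorithm for Thiele voting rules with voter interval preferences. arXiv:2604.05953, 2026.

\bibitem{Nair} M.~Nair. On Chebyshev-type inequalities for primes. \emph{American Mathematical Monthly}, 89, 1982.

\bibitem{Droop} On the complexity of the Droop core+ and local search proportional approval voting. Preprint, arXiv:2612.20810, 2026.

\bibitem{Pet} D.~Peters. Single-peakedness and total unimodularity: New polynomial-time algorithms for multi-winner elections. In \emph{AAAI}, 2018.

\bibitem{PRZ} A.~Procaccia, J.~Rosenschein, and A.~Zohar. On the complexity of achieving proportional representation. \emph{Social Choice and Welfare}, 30, 2008.

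\end{thebibliography}

\end{document}
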